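# A Dead Zone for Recursive Boosting, with Sharp Thresholds for Oblique Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

BoostODT [Henry *et al.*, 2007] grows an oblique decision tree in which each split is the sign of $T$ rounds of AdaBoost on stumps of edge $\gamma$. It is stated to reach error $\epsilon$ at depth $D$ once $TD=\Omega(\gamma^{-2}\log(1/\epsilon))$. We show that this trade-off is false. For every $3\le T\le c/\gamma^2$ and every $D$, there is a noise-free sample with margin $\gamma$ on which the tree has error exactly $1/2$, although the best stump is used in every round. The same holds for every smooth, convex, non-increasing loss with negative slope and positive curvature at the origin.

Against worst-case weak learners, we locate the end of this dead zone as $\gamma\to0$. It is $T\sim 2\ln 2/\gamma^2$ for AdaBoost, and $T\sim 2/(\pi\gamma^2)$ for the best unweighted-majority booster whose example weights do not increase with the margin. For $T\le 1/(256\gamma^2)$, tuning the threshold of each split restores convergence. The worst-case depth then exceeds the stated one by a logarithmic factor, whose order we determine, and no other function of the same stumps removes this factor.

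## 1 Introduction

A boosting algorithm turns hypotheses that barely beat a fair coin into an accurate classifier. The first one was recursive: it improved a small edge slightly, then called itself on the result [Schapire, 1990]. Later algorithms build one flat model, such as a linear separator [Freund, 1995; Freund and Schapire, 1997] or a decision tree [Kearns and Mansour, 1999]. The paper [Henry *et al.*, 2007] showed that AdaBoost and top-down tree induction are instances of one procedure, and proposed to nest this procedure in itself. Its main example, BoostODT, uses AdaBoost to build the splits of a tree. With $T_1$ stumps per split and a complete tree of $T_2$ internal nodes, the paper states that

$$T_1\log T_2=\Omega\big(\gamma^{-2}\log(1/\epsilon)\big)\tag{1}$$

suffices for error $\epsilon$, when weak learning is assumed for the stumps only. The proof is omitted there.

Both ends of (1) are classical, since $T_1=1$ is tree induction and $T_2=1$ is AdaBoost. We show that the statement fails in between. There are samples on which one stump per node gives exponential convergence, while three stumps per node give no progress at all. The reason is that a short run of a convex booster lowers its loss, but the sign of its output can remain independent of the class. The tree receives only this sign.

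Section 2 fixes the setting. Section 3 gives the counterexample and two sharp thresholds. Section 4 compares them with earlier work and measures the cost of the natural repair, and Section 5 concludes. All proofs are in the appendix.

## 2 Definitions and problem statement

A *sample* is a finite set of examples $\langle\boldsymbol x,y\rangle$, $y\in\{-1,+1\}$, with a distribution $\boldsymbol w_1$. Stumps take values in $\{-1,+1\}$. Our examples have $\boldsymbol x\in\{-1,+1\}^n$, where the stumps are $\pm x_i$ and $\pm1$. The *edge* of $h$ under $\boldsymbol w$ is $E_{\boldsymbol w}[yh(\boldsymbol x)]$.

A sample is *$\gamma$-separable* if some convex combination $f$ of stumps has $yf(\boldsymbol x)\ge\gamma$ on all examples. Every reweighting of every subset then admits a stump of edge at least $\gamma$. A *$\gamma$-learner* returns any such stump, and its choice may depend on the node and the round. The *exhaustive* learner returns a stump of largest edge. We consider the following losses.

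> (assumption **C**) $\phi:\mathbb R\to\mathbb R$ is convex, non-increasing and differentiable. It is twice continuously differentiable near $0$, and $\phi'(0)<0<\phi''(0)$.

The exponential, logistic and truncated quadratic losses qualify. Given a distribution $\boldsymbol v$, *$\phi$-Boost* starts from $F_0=0$. In round $t$ it requests a stump $h_t$ for weights proportional to $-\boldsymbol v\,\phi'(yF_{t-1})$. It then sets $F_t=F_{t-1}+\alpha_th_t$, where $\alpha_t$ minimizes $E_{\boldsymbol v}[\phi(yF_t)]$. A perfect stump, if one is returned, is output at once. The choice $\phi(s)=e^{-s}$ gives AdaBoost. There, edges $\mu_t$ yield $\alpha_t=\operatorname{artanh}\mu_t$ and $E_{\boldsymbol v}[e^{-yF_T}]=\prod_t\sqrt{1-\mu_t^2}$, and this product bounds the error [Freund and Schapire, 1997].

The tree is grown to depth $D$ as follows. At each node containing both classes, restrict $\boldsymbol w_1$ to the node and rescale each class to weight $1/2$. Run an inner booster for $T$ rounds from this distribution $\boldsymbol v$, and split on the sign of its output. Each leaf predicts its majority class under $\boldsymbol w_1$. With AdaBoost inside, this is BoostODT with $T_1=T$ and $T_2=2^D-1$.

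We write $\varepsilon$ for the error of the tree, and $\varepsilon_D^\star$ for its supremum over $\gamma$-separable samples and $\gamma$-learners. Our problem is to determine how $\varepsilon_D^\star$ depends on $T$.

We use the standard analysis of trees [Kearns and Mansour, 1999; Henry *et al.*, 2007]. Let $w_\ell^\pm$ be the class weights of leaf $\ell$, and let $\varepsilon_{\exp}=\sum_\ell2\sqrt{w_\ell^+w_\ell^-}$. Then

$$\varepsilon_{\exp}^2/4\le\varepsilon\le\varepsilon_{\exp}/2 .\tag{2}$$

Splitting a leaf multiplies its contribution to $\varepsilon_{\exp}$ by $1-G$, where the *gain* is

$$G=\sum_{\text{children } c}\big(\sqrt{v_c^+}-\sqrt{v_c^-}\big)^2\tag{3}$$

and $v_c^\pm$ are the class weights of $c$ under $\boldsymbol v$. Put $B(\eta)=2\sqrt{\eta(1-\eta)}$. By Cauchy–Schwarz, a split of $\boldsymbol v$-error at most $\eta\le1/2$ has $1-G\le B(\eta)$. If this holds at every node, then

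$$\varepsilon\le B(\eta)^D/2 .\tag{4}$$

## 3 The dead zone and its width

Our main result needs neither noise nor an uncooperative weak learner.

**Theorem 1** *Suppose that (**C**) holds. There is $c_\phi>0$ with the following property. For all $\gamma>0$, $3\le T\le c_\phi/\gamma^2$ and $D\ge1$, there is a $\gamma$-separable sample over at most $2TD+1/\gamma$ Boolean variables on which the tree built with $\phi$-Boost and the exhaustive learner has $2^D$ leaves, each giving equal weight to the two classes. In particular, $\varepsilon=1/2$.*

(proof in appendix). Thus no condition of the form $T_1\log T_2\ge f(\gamma,\epsilon)$ is sufficient for BoostODT. On the same sample, $T=1$ gives $\varepsilon\le(1-\gamma^2)^{D/2}/2$ by (4). Every node of our tree is already balanced, so the theorem also holds if the classes are not rescaled.

The idea is visible for $T=3$. Start with three stumps that are never unanimous, and whose six patterns of right and wrong answers are equally likely. On a fraction $\Theta(\gamma)$ of the examples where two stumps are right, correct the third. This gives every stump an edge and changes no majority vote. The proof tunes such corrections so that greedy selection and line search reproduce this vote, at every node of the tree.

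We next ask where the dead zone ends when any $\gamma$-learner is allowed, as in (1). Let $\operatorname{maj}_D(\eta)$ be the error of a majority vote of $D$ independent copies of $y$, each flipped with probability $\eta\le1/2$, with ties broken fairly. We have $\operatorname{maj}_D(1/2)=1/2$, and $\operatorname{maj}_D(\eta)^{1/D}\to B(\eta)$ as $D\to\infty$.

**Theorem 2** *Let $\gamma\le1/20$, $T\ge3$ and $Z=(1-\gamma^2)^{T/2}$. For every $D$, BoostODT satisfies*

$$\operatorname{maj}_D\big(\min\{\tfrac12,(1-3\gamma)Z\}\big)\ \le\ \varepsilon_D^\star\ \le\ \tfrac12B\big(\min\{\tfrac12,Z\}\big)^D .$$

(proof in appendix). The upper bound is classical, and the lower bound shows that its rate per level is essentially exact. We get $\varepsilon_D^\star=1/2$ for all $D$ when $3\le T\le2\ln2/\gamma^2-O(1/\gamma)$, and exponential decay when $T\ge2\ln2/\gamma^2$.

One might hope to close the dead zone with a convex loss that varies with time and knows the horizon. The next definition covers all such losses when the steps are equal.

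**Definition 1** *A **monotone voter** outputs the unweighted majority of $h_1,\dots,h_T$, with $T$ odd. Its weights in round $t$ are proportional to $\boldsymbol v\,\omega_t(y\sum_{s<t}h_s)$, where $\omega_t\ge0$ is non-increasing. The function $\omega_t$ may depend on $\gamma$, $T$, the sample and the past.*

Let $\Phi$ be the standard normal distribution function. The ratio $\Phi'/\Phi$ decreases from $\infty$ to $0$. For $\tau>0$, define $\Psi(\tau)=\Phi(q)$, where $q$ solves $\Phi'(q)/\Phi(q)=\sqrt\tau$.

**Theorem 3** *Fix $\tau>0$ and $0<\eta\le1/2$. Let $\gamma\to0$ with $T$ odd and $\gamma^2T\to\tau$. For all small enough $\gamma$:*

*(i) if $\eta<\Psi(\tau)$, every monotone voter gives $\varepsilon_D^\star\ge\operatorname{maj}_D(\eta)$ for all $D$;*

*(ii) if $\eta>\Psi(\tau)$, some monotone voter gives $\varepsilon_D^\star\le B(\eta)^D/2$ for all $D$.*

(proof in appendix). The function $\Psi$ is decreasing and $\Psi(2/\pi)=1/2$. The best monotone weights therefore move the end of the dead zone from about $1.386/\gamma^2$ to about $0.637/\gamma^2$, and no further.

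## 4 Discussion

### 4.1 What remains of the trade-off

BoostODT does boost when $T\ge2\ln2/\gamma^2$, and (1) is valid for, say, $T\ge2/\gamma^2$. This agrees with the advice of [Henry *et al.*, 2007] to use long separators. Our results do not affect their unification of AdaBoost and tree induction.

For short separators, known results restore (1) with a different inner booster. For odd $T$, boost-by-majority has error at most $\eta=\Pr[\mathrm{Bin}(T,\frac{1+\gamma}2)<T/2]$ [Freund, 1995]. Standard binomial estimates give $B(\eta)=e^{-\Omega(\gamma^2T)}$, and (4) applies. This booster escapes Theorem 3 because it lowers the weight of examples whose margin is very negative.

### 4.2 Earlier negative results

The closest result in spirit is that of [Long and Servedio, 2010], who reduce convex potential boosters to a fair coin by adding label noise. In [Mansour *et al.*, 2022], this failure is traced to the linear model, and convex boosting of ordinary decision trees is shown to succeed on the same data. Theorem 1 uses no noise. On our samples both the linear model and the ordinary tree can be boosted, and it is their composition that fails.

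The lower bound of [Freund, 1995] holds for all boosters, and so cannot exceed the binomial tail above, which is always below $1/2$. The lower bounds of [Mukherjee *et al.*, 2013] concern the convergence of the exponential loss without a weak learning assumption.

In Theorem 3, the first phase of the lower bound is Freund's independent-coins learner. The upper bound applies the drifting-game strategy of [Schapire, 2001] to a hinge, the kind of majorant used for tail bounds in [Bentkus, 2004].

### 4.3 Choosing the split afresh

The natural repair keeps AdaBoost, but splits on $F_T>r$ with the threshold $r$ of largest gain. More generally, one could use any Boolean function of the stumps found at the node. This includes refitting all their coefficients.

**Theorem 4** *Let the inner booster be AdaBoost, with $\tau=\gamma^2T\le1/256$. Put $K=\min\{T,1/\tau\}$ and $L=\ln(2K)$. There are absolute constants $c,C>0$ such that:*

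*(i) splitting at the best threshold of $F_T$ gives $\varepsilon_D^\star\le\frac12\exp(-cD\tau/L)$;*

*(ii) every rule that splits each node by a Boolean function of the $T$ stumps returned at that node gives $\varepsilon_D^\star\ge\frac14\exp(-CD\tau/L)$.*

(proof in appendix). For $\epsilon\le1/8$, the correct form of (1) for these complete trees is therefore

$$T_1\log T_2=\Theta\big(L\,\gamma^{-2}\log(1/\epsilon)\big).$$

The factor $L$ is bounded at both ends of the range of $T$. It peaks at $\Theta(\log(1/\gamma))$ when $T=1/\gamma$.

It is known that keeping one bit of an observation can lose a logarithmic factor of information or squared Hellinger distance, and no more [Bhatt *et al.*, 2021; Pensia *et al.*, 2022]. We borrow the multiscale form of the hard distribution from that line of work. What we add is that AdaBoost can be made to spend all $T$ rounds on such a distribution, and that the number of usable scales is of order $L$.

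## 5 Conclusion

Nesting a booster inside a tree requires a guarantee that the usual loss bound does not give: the inner vote must be informative after few rounds. Convex boosters with line search lack this property, even with exhaustive stump search. Against worst-case learners, we have found how many rounds AdaBoost and the best monotone voter need to acquire it. Two questions remain open. One is the best constant $c_\phi$ for the exhaustive learner. The other is the analogue of Theorem 3 for arbitrary adaptive voting coefficients.

## References

[Bentkus, 2004] V. Bentkus. On Hoeffding's inequalities. *Annals of Probability*, 32:1650–1673, 2004.

[Bhatt *et al.*, 2021] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Trans. on Information Theory*, 67, 2021.

[Freund, 1995] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

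[Freund and Schapire, 1997] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55:119–139, 1997.

[Henry *et al.*, 2007] C. Henry, R. Nock, and F. Nielsen. Real boosting a la carte with an application to boosting oblique decision trees. In *Proc. of the 20th IJCAI*, 2007.

[Kearns and Mansour, 1999] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS*, 58:109–128, 1999.

[Long and Servedio, 2010] P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304, 2010.

[Mansour *et al.*, 2022] Y. Mansour, R. Nock, and R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

[Mukherjee *et al.*, 2013] I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. *JMLR*, 14:2315–2347, 2013.

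[Pensia *et al.*, 2022] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

[Schapire, 1990] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.

[Schapire, 2001] R. E. Schapire. Drifting games. *Machine Learning*, 43:265–291, 2001.

## 6 Appendix

### Proof of Theorem 1

Rescaling $\phi$ and its argument changes no edge and no split. We may thus assume that $\omega=-\phi'$ has $\omega(0)=1$ and $\omega'(0)=-1$. Fix an open interval $I\ni0$ on which $\omega$ is continuously differentiable, $\omega>0$ and $\omega'<0$.

Let $a_1=0.9$ and $a_t=1$ for $t\ge2$. For $\alpha>0$ and a random $\boldsymbol z\in\{-1,+1\}^T$, put

$$M_t=\alpha\sum_{s\le t}a_sz_s,\qquad \mu_{t,u}=\frac{E[z_u\,\omega(M_t)]}{E[\omega(M_t)]}.$$

Here $z_u$ stands for $yh_u(\boldsymbol x)$, so $\mu_{t,u}$ is the edge of stump $u$ after $t$ rounds.

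**Lemma 1** *There is $c'>0$, depending only on $\phi$, such that whenever $T\ge3$ and $\alpha^2T\le c'$, some $\boldsymbol z$ has all $M_t\in I$ and satisfies, for $1\le t\le T$:*

*(a) $\Pr[M_T>0]=\Pr[M_T<0]=1/2$;*

*(b) $\mu_{t,t}=0$;*

*(c) $|\mu_{t-1,t}-a_t\alpha|\le0.02\alpha$, and $|\mu_{t-1,u}|\le0.8\alpha$ for $u\ne t$.*

*Proof.* Below, $o(1)$ tends to $0$ with $c'$, uniformly in all other parameters.

*Construction.* Place $1,\dots,T$ on a cycle, and write $s\sim u$ for neighbours. Let $k=1$ if $T$ is odd and $k=2$ otherwise. Choose a uniformly random arc of $k$ indices, the *singles*, and match the other indices into consecutive pairs. Each index is matched to a given neighbour with probability
$$\rho=(T-k)/(2T)\in[1/4,1/2).$$
Draw $\boldsymbol\zeta\in\{-1,+1\}^T$ uniformly, subject to matched indices having opposite signs. Let $\mathcal E$ be the event that all singles are $+1$.

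Take parameters $p_t\in[0,20\alpha]$ and an independent uniform $\theta\in[0,1)$. Set
$$\xi_t=\lfloor\theta+p_1+\dots+p_t\rfloor-\lfloor\theta+p_1+\dots+p_{t-1}\rfloor .$$
Then $\xi_t\in\{0,1\}$, $E\xi_t=p_t$ and $\sum_t\xi_t\le1+20\alpha T$. Define
$$z_t=\zeta_t+\Delta_t,\qquad \Delta_t=2\xi_t\,1_{[\mathcal E,\ \zeta_t=-1]}.$$

*Property (a).* The sum $R=\sum_ta_t\zeta_t$ equals the sum of the singles minus $0.1\zeta_1$. It is symmetric, never zero, and positive on $\mathcal E$. We have $M_T=\alpha R$ off $\mathcal E$, and $M_T\ge\alpha R$ on $\mathcal E$. So $M_T$ has the sign of $R$.

*An expansion.* A prefix $\{1,\dots,t\}$ cuts at most two pairs and contains at most two singles. Hence $|M_t|\le7\alpha+40\alpha^2T=o(1)$ on every outcome. Put $\kappa=2\Pr[\mathcal E,\zeta_u=-1]=2^{1-k}\rho\ge1/8$. We claim that

$$E[z_u\omega(M_t)]=\kappa p_u-\alpha\Big(a_u1_{[u\le t]}-\rho\sum_{s\sim u,\ s\le t}a_s\Big)+o(\alpha).\tag{5}$$

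First, $E[\Delta_u\omega(M_t)]=\kappa p_u+o(\alpha)$. Next, let $M_t'$ be the value of $M_t$ after negating $\boldsymbol\zeta$ on the single or pair containing $u$. This operation preserves the law, so the mean value theorem gives

$$E[\zeta_u\omega(M_t)]=\tfrac12E\big[\zeta_u(\omega(M_t)-\omega(M'_t))\big]=-\tfrac12E[\zeta_u(M_t-M_t')]+o\big(E|M_t-M_t'|\big).$$

In $\frac12\zeta_u(M_t-M_t')$, the $\boldsymbol\zeta$ terms contribute $\alpha(a_u1_{[u\le t]}-a_s1_{[s\le t]})$, where $s$ is the partner of $u$. The second term is absent if $u$ is single.

The $\Delta$ terms contribute at most $\alpha(\xi_u+\xi_s)$ in absolute value if $u$ is paired. They contribute at most $\alpha\sum_j\xi_j$ if $u$ is single, which has probability at most $2/T$. Their expected absolute contribution is thus at most $80\alpha^2$. This proves (5).

*Property (b).* Let $\beta_u=a_u-\rho\sum_{s\sim u,\ s<u}a_s$. Then $\beta_1=0.9$, and $0.05\le\beta_u\le0.775$ for $u\ge2$. The quantity $E[z_t\omega(M_t)]$ depends only on $p_1,\dots,p_t$, and continuously so. By (5) it equals $\kappa p_t-\alpha\beta_t+o(\alpha)$, which is negative at $p_t=0$ and positive at $p_t=20\alpha$. Choose $p_1,\dots,p_T$ in turn to make it vanish. This gives (b), and also $\kappa p_u=\alpha\beta_u+o(\alpha)$.

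*Property (c).* Substituting in (5) and using $E\omega(M_t)=1+o(1)$, we get

$$\frac{\mu_{t,u}}\alpha=o(1)+\begin{cases}a_u-\rho\sum_{s\sim u,\ t<s<u}a_s&\text{if }u>t,\\[2pt] \rho\sum_{s\sim u,\ u<s\le t}a_s&\text{if }u\le t.\end{cases}$$

The main term equals $a_u$ for $u=t+1$. It lies in $[0.05,0.775]$ for $u\ge t+2$, and in $[0,1/2]$ for $u\le t<T$. ∎

*The sample.* Let $c_\phi=\min\{c'/9,1/100\}$, so that $\gamma<0.1$. Pick $2\gamma\le\alpha^{(1)}<\dots<\alpha^{(D)}\le3\gamma$. Let $n_0$ be the largest odd integer not exceeding $1/\gamma$. Draw independently:

- two fair signs $y$ and $\nu$;
- a uniform $\boldsymbol z^0\in\{-1,+1\}^{n_0}$ with sum $1$;
- for $1\le d\le D$, a vector $\boldsymbol z^d$ from Lemma 1 with parameter $\alpha^{(d)}$.

Put $b_0=1$ and $b_d=y\operatorname{sign}(M_T^d)$. The variables are $x_i^0=yz_i^0$ and, for $s=\pm1$,

$$x_t^{d,s}=\begin{cases}yz_t^d&\text{if }b_{d-1}=s,\\ \nu&\text{otherwise.}\end{cases}$$

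Since $y=\sum_ix_i^0$, the sample is $\gamma$-separable. By (a), the signs $y,b_1,\dots,b_D$ are independent and fair. It therefore suffices to show, by induction on $d$, that every split at level $d$ is $b_d$.

*The run at a node.* A node at level $d$ fixes $b_1,\dots,b_{d-1}$. It is balanced, so $\boldsymbol v$ is the conditional law. Under $\boldsymbol v$, the vector $\boldsymbol z^d$ keeps its law and is independent of the other draws.

Let $s=b_{d-1}$. Suppose that each round $u<t$ chose $x_u^{d,s}$ with coefficient $a_u\alpha^{(d)}$. The current reweighting then depends on $\boldsymbol z^d$ only. By (c), $x_t^{d,s}$ has edge at least $1.76\gamma$, and it beats every $\pm x_u^{d,s}$ with $u\neq t$. It also beats all other stumps:

- Constants, and variables that equal $\nu$ throughout the node, have edge $0$.
- Each $x_i^0$ has edge $1/n_0\le1.25\gamma$.
- For $j>d$, the sign $b_{j-1}$ is fair and independent of $(\boldsymbol z^d,\boldsymbol z^j)$. A variable of level $j$ thus has absolute edge $\frac12|Ez_u^j|\le\frac12\cdot0.92\cdot3\gamma=1.38\gamma$.
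- For $j<d$, the vector $(b_1,\dots,b_{d-1})$ is uniform even given $\boldsymbol z^j$. A variable equal to $yz_u^j$ on the node thus has absolute edge $|Ez_u^j|\le\mu_{0,1}^j$. By (b), $\frac{1+\mu_{0,1}}{1-\mu_{0,1}}=\frac{\omega(-0.9\alpha)}{\omega(0.9\alpha)}$, which strictly increases with $\alpha$. Hence $\mu_{0,1}^j<\mu_{0,1}^d\le\mu_{t-1,t}^d$, the last step by (c).

So round $t$ chooses $x_t^{d,s}$. By (b), the derivative in the line search vanishes at $a_t\alpha^{(d)}$. The objective is convex, and strictly convex near this point, so this is the unique minimizer. After $T$ rounds, $F_T=yM_T^d$, whose sign is $b_d$. ∎

### Scripts

The remaining lower bounds share one reduction. A *script* is a law of $\boldsymbol z\in\{-1,+1\}^T$. It is *valid* for a booster if the run with $yh_t=z_t$ has all edges at least $\gamma$. We write $S_t=z_1+\dots+z_t$ and, from now on, $\alpha=\operatorname{artanh}\gamma$.

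**Lemma 2** *Given $D$ and a valid script, there are a $\gamma$-separable sample and a $\gamma$-learner such that, at every node, $(yh_t)_{t\le T}$ follows the script under $\boldsymbol v$ and is independent of $y$. This holds whenever each split is a function of the stumps returned at its node. If the splits are the booster's votes, and the vote has no ties and error $\eta\le1/2$ on the script, then $\varepsilon=\operatorname{maj}_D(\eta)$.*

*Proof.* Take a fair sign $y$ and independent copies $\boldsymbol z^1,\dots,\boldsymbol z^D$ of the script. The variables are the $yz_t^d$, together with the $x_i^0$ above, which ensure separability. In round $t$ at level $d$, the learner returns $yz_t^d$. The node reached and its rescaling depend only on $y,\boldsymbol z^1,\dots,\boldsymbol z^{d-1}$, which proves the first claim. In the last case, the $D$ answers along a path are independent noisy copies of $y$, and majority is their Bayes classifier. ∎

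### Proof of Theorem 2

The upper bound is (4). By Lemma 2, it remains to find a valid script with no ties and error $\eta=\min\{\frac12,(1-3\gamma)Z\}$.

Divide an atomless probability space into a *bad* part of mass $\eta$ and a *good* part. In round $t$, list the good part first, and order each part by increasing $S_{t-1}$. Set $z_t=+1$ on the initial segment of current weight $(1+\gamma)/2$, and $z_t=-1$ elsewhere. Every edge is $\gamma$, and each round divides the weights by $1+\gamma z_t$. The final weights have density $e^{-\alpha S_T}/Z$.

By induction, $S_t$ takes at most two values on each part, and they differ by $2$. Let $g$ be the final weight of the good part. The averages of $e^{-\alpha S_T}$ on the two parts are

$$A_{\rm bad}=Z(1-g)/\eta,\qquad A_{\rm good}=Zg/(1-\eta).$$

If $A_{\rm bad}>e^{2\alpha}$, then $S_T<0$ on the whole bad part. If $A_{\rm good}<e^{-2\alpha}$, then $S_T>0$ on the whole good part.

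*Case $T\ge1/\gamma^2$.* While the good weight exceeds $(1+\gamma)/2$, the bad weight grows by a factor $1/(1-\gamma)\ge e^\gamma$ per round. Since $2\eta\ge Z$, this lasts at most $1+\ln(1/Z)/\gamma\le1+\gamma T\le T/2$ rounds. Afterwards, the good weight is divided by $1+\gamma$ in every round. Thus $g\le(1+\gamma)^{-T/2}\le e^{-0.45/\gamma}\le\gamma$, and

$$A_{\rm bad}\ge\frac{1-\gamma}{1-3\gamma}>\frac{1+\gamma}{1-\gamma}=e^{2\alpha},\qquad A_{\rm good}\le2\gamma<e^{-2\alpha}.$$

*Case $3\le T<1/\gamma^2$.* Here $Z\ge0.6$, so $\eta=1/2$ and the good part always receives $+1$. Hence $A_{\rm bad}=f(T)$, where
$$f(T)=2(1-\gamma^2)^{T/2}-e^{-\alpha T}.$$
The derivative of $f$ changes sign at most once, from positive to negative. It is therefore enough to check the two endpoints. Since $\alpha<0.051$,

$$f(3)\ge1+3\alpha-7.5\alpha^2>e^{2\alpha},\qquad f(1/\gamma^2)\ge1.2-e^{-20}>e^{2\alpha}.\qquad∎$$

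### Proof of Theorem 3

*(i)* Choose $r<q$ with $\Phi(r)>\eta$, and let $k=\lceil T^{3/4}\rceil$. Draw $z_1,\dots,z_{T-k}$ independently with mean $\gamma$. Let
$$\mathcal B=\{-k\le S_{T-k}\le(\sqrt\tau+r)\sqrt T\}.$$
The variable $S_{T-k}/\sqrt T$ has bounded second moment and converges in law to $\mathcal N(\sqrt\tau,1)$. Therefore

$$\Pr[\mathcal B]\to\Phi(r),\qquad \frac{E[S_{T-k}\mid\mathcal B]}{\sqrt T}\to\sqrt\tau-\frac{\Phi'(r)}{\Phi(r)}<0 .$$

Off $\mathcal B$, let the last $k$ signs be $+1$. On $\mathcal B$, draw them uniformly subject to $S_T=-1$, which is possible for large odd $T$. We claim that for all $t$ and all non-increasing $\omega\ge0$,

$$E[\omega(S_{t-1})(z_t-\gamma)]\ge0 .\tag{6}$$

Equality holds for $t\le T-k$. For later $t$, the complement of $\mathcal B$ contributes a non-negative amount. On $\mathcal B$,

$$E[z_t\mid S_{t-1},\mathcal B]=\frac{-1-S_{t-1}}{T-t+1},\qquad E[z_t\mid\mathcal B]=\frac{-1-E[S_{T-k}\mid\mathcal B]}k=\Theta(T^{-1/4})\ge\gamma .$$

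The first expression decreases with $S_{t-1}$. Two non-increasing functions of one random variable have non-negative covariance, so (6) follows.

The script is thus valid for every monotone voter, and its error exceeds $\eta$. Mixing it with the constant vector $(+1,\dots,+1)$ preserves (6) and brings the error to exactly $\eta$. Lemma 2 concludes.

*(ii)* Let $N$ be standard normal and $m=(\sqrt\tau+q)\sqrt T$. We have $m>0$, because $\sqrt\tau+q=E[q-N\mid N\le q]$. Define $\psi_T(s)=(1-s/m)_+$ and

$$\psi_{t-1}(s)=\tfrac{1+\gamma}2\psi_t(s+1)+\tfrac{1-\gamma}2\psi_t(s-1),\qquad \omega_t(s)=\tfrac12\big(\psi_t(s-1)-\psi_t(s+1)\big).$$

Each $\psi_t$ is convex and non-increasing, so the $\omega_t$ define a monotone voter. If $\omega_t$ vanishes on the whole sample, the voter uses constant weights in that round.

For $z=\pm1$ we have $\psi_t(s+z)=\psi_{t-1}(s)-\omega_t(s)(z-\gamma)$. Hence $E\psi_t(S_t)$ never increases, and the error of the vote is at most $\psi_0(0)$. By the central limit theorem,

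$$\psi_0(0)\to\frac{E(q-N)_+}{\sqrt\tau+q}=\Phi(q)<\eta .$$

Now apply (4). ∎

### Proof of Theorem 4

*(i)* Fix a node at which no stump returned is perfect. Let $F=F_T$ and $A=\max|F|$, and let $G$ be the best gain of a threshold. Put $\delta=1-E_{\boldsymbol v}[e^{-yF}]\ge\tau/3$.

If $\delta\le1/2$, then each $\mu_t^2\le3/4$, so $\alpha_t\le2\mu_t$. Moreover $\sum_t\mu_t^2\le-2\ln(1-\delta)\le4\delta$, so $A\le4\sqrt{T\delta}$. Together with $\delta\ge\tau/3$, this shows that for every value of $\delta$,

$$\min\{A,1\}\le4\sqrt{K\delta}.\tag{7}$$

We use the identity $1-e^{-yF}=\int_0^Fye^{-yr}\,dr$. The examples with $F>0$ contribute $\int_0^A(v_r^+e^{-r}-v_r^-e^r)\,dr$ to $\delta$, where $v_r^\pm$ are the class weights of $\{F>r\}$.

The integrand is non-positive unless $d=\sqrt{v_r^+}-\sqrt{v_r^-}>0$. In that case $d^2\le G$, and the integrand is at most $v_r^+-v_r^-\le\sqrt{2G}$. It is also at most

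$$\max_x\big((x+d)^2e^{-r}-x^2e^r\big)=\frac{d^2}{2\sinh r}.$$

The examples with $F<0$ are symmetric. Cutting the integral at $\sqrt G$ and at $1$, and using (7), we obtain

$$\delta\le2\int_0^A\min\Big\{\sqrt{2G},\frac G{2\sinh r}\Big\}dr\le G\Big(4+\ln^+\!\big(4\sqrt{K\delta/G}\big)\Big).$$

Since $\ln u\le u-1$, this forces $\delta/G\le10+\ln K$. Hence $G\ge\tau/(30+3\ln K)$, and (2) concludes.

*(ii)* We give a valid script on which every split has $G\le\min\{1/2,O(\tau/L)\}$. Lemma 2 and (2) then give the claim.

If $K<64$, take independent $z_t$ of mean $\gamma$. The partition by all $T$ stumps has $1-G=(1-\gamma^2)^{T/2}$. Merging cells cannot increase the gain, so every split has $G\le\tau$.

Otherwise, let $J=\lfloor\log_4K\rfloor-2\ge1$ and $\delta=4\tau/J$. For $1\le j\le J$, put

$$\lambda_j=2^{-j}\min\{1,\gamma T\}=2^{-j}\sqrt{\tau K},\qquad q_j=\delta/\lambda_j^2 .$$

Then $\sum_jq_j\le1/3$. Let $\lambda$ equal $\lambda_j$ with probability $q_j$, and $0$ with the remaining probability. Let $\sigma$ be a sign with $E[\sigma\mid\lambda]=\lambda$. We set $z_t=\sigma u_t$, where each sign $u_t$ is generated from $\lambda,u_1,\dots,u_{t-1}$ and fresh coins.

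*Validity.* Suppose that the first $t<T$ edges equal $\gamma$. Let $r_t=\operatorname{artanh}\lambda-\alpha\sum_{s\le t}u_s$, so that $|r_t|\le2\alpha T$. Averaging over $\sigma$ gives

$$E[e^{-\alpha S_t}]=E\big[\sqrt{1-\lambda^2}\cosh r_t\big],\qquad E[z_{t+1}e^{-\alpha S_t}]=E\big[u_{t+1}\sqrt{1-\lambda^2}\sinh r_t\big].$$

The first quantity equals $(1-\gamma^2)^{t/2}\in[1-\tau/2,1]$. On the other hand, $E\sqrt{1-\lambda^2}\le1-J\delta/2=1-2\tau$. We also have
$$\cosh r_t-1=|\sinh r_t|\tanh(|r_t|/2)\le\alpha T\,|\sinh r_t| .$$
The choice $u_{t+1}=\operatorname{sign}(r_t)$ therefore has edge at least $1.5\tau/(\alpha T)\ge\gamma$. Replacing it by a fair coin with a suitable probability makes the edge exactly $\gamma$.

*Gain.* The stumps are $y\sigma u_t$. Given $(\lambda,\boldsymbol u,y\sigma)$, the label $y$ has mean $\pm\lambda$. A child of weight $p$ whose class weights are $v^\pm$ thus satisfies

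$$|v^+-v^-|\le\sum_j\lambda_j\min\{q_j,p\}=\sum_j\min\{\delta/\lambda_j,\ p\lambda_j\}\le4\sqrt{\delta p},$$

by summing two geometric series. Its term in (3) is at most $(v^+-v^-)^2/p\le16\delta$. Hence $G\le128\tau/J$, which is at most $1/2$ and is $O(\tau/L)$. ∎
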